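\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}

\title{signADAM: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the non-convex convergence theorem of Wang et al.\ for descent along a moving average of gradient signs. The iterates stay close to the walk that adds up the same signs without momentum. We expand the objective about the true iterate, evaluate the expansion at two consecutive points of the walk, and subtract. The resulting inequality telescopes. The argument never compares gradients at different points and never estimates the probability of a wrong sign. It halves the momentum term of the original bound, and it controls the second moment of the average gradient norm as well as its mean.
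\end{abstract}

\section{Introduction}
Training a deep neural network means minimizing a non-convex function from noisy gradients. SIGN-SGD \cite{bernstein} does this using only the sign of each gradient coordinate. Wang et al.\ \cite{wang} fed these signs into the moving averages of ADAM \cite{adam}, and called the resulting methods signADAM and signADAM++.

Their main theorem \cite[Theorem 1]{wang} concerns $K$ steps with momentum $\beta\in[0,1)$, learning rate $\delta=(\|\vec L\|_1K)^{-1/2}$ and mini-batch size $K$, for a total of $N=K^2$ stochastic gradient calls. Here $\vec L$ and $\vec\sigma$ are the coordinate-wise smoothness and noise constants. Let $g_k$ be the true gradient at the iterate $\theta_k$, let $\theta^*$ be a minimizer, and put
\[
G=\frac1K\sum_{k=0}^{K-1}\|g_k\|_1,\qquad \Delta=f(\theta_0)-f(\theta^*),\qquad \Lambda=\|\vec L\|_1 .
\]
The theorem asserts that
\begin{equation}\label{eq:source}
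(\E G)^2\le\frac1{\sqrt N}\left[\sqrt\Lambda\left(\Delta+\frac12+\frac{8\beta}{(1-\beta)^2}\right)+2\|\vec\sigma\|_1\right]^2 .
\end{equation}
We derive a stronger bound from a geometric series, two uses of the smoothness assumption, and the triangle inequality.

Section 2 reviews earlier work and Section 3 explains the idea. Section 4 specifies the algorithm, and Section 5 states the results, which are proved in the appendices. Section 6 gives two examples that mark the scope of \eqref{eq:source}.

\section{Related Work}
\subsection{Momentum Methods}
Removing momentum by passing to an auxiliary sequence is a known device. Ghadimi, Feyzmahdavian and Johansson \cite{ghadimi} used it for the convex heavy-ball method, and Yang, Lin and Li \cite{yang} used it for non-convex stochastic problems. It is also the basis of perturbed iterate analysis \cite{mania}. The usual non-convex argument expands $f$ about the auxiliary point and then bounds the difference between the gradients at the auxiliary and true points \cite[Lemmas 2 and 3]{yang}.

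Subtracting two expansions with a common centre is also standard. The outcome is called the three-point descent inequality; see, for example, \cite{dizon} and its references. Our second theorem further borrows from the convex analyses \cite{ghadimi,yang} the idea of trading the momentum term for a difference of function values.

\subsection{Sign-based Methods}
Bernstein et al.\ \cite{bernstein} proved \eqref{eq:source} for $\beta=0$ by bounding the probability of a wrong sign. The proof in \cite{wang} extends that argument. It unrolls the momentum, bounds the probability that each past sign disagrees with the current gradient, and splits each error into noise and drift. The drift is handled by a weighted-sum estimate \cite[Lemma 2]{wang}, which rests on a gradient-difference bound imported from \cite[Lemma F.3]{bernstein}.

Later analyses of SIGNUM, which takes the sign after averaging, control wrong signs directly by the error of the gradient estimate \cite{sun,jiang,yu}. Cutkosky and Mehta \cite{cutkosky} did the same for normalized gradients. Our Lemma~\ref{lem:sign} is this known inequality with a threshold added. These analyses still need to compare gradients at different points. Jiang et al.\ \cite{jiang} also use an auxiliary sequence, for a distributed method with randomized signs. We know of no later proof of \eqref{eq:source} itself.

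\subsection{What We Do}
Our contribution is to combine the auxiliary sequence with the three-point inequality, so that no drift term arises.
\begin{enumerate}
\item We prove \eqref{eq:source} with no gradient-difference lemma, drift estimate, double sum or sign probability (Theorem~\ref{thm:main}). Appendices A--C contain the entire argument.
\item The same proof replaces $8\beta$ by $4\beta$ and $(\E G)^2$ by $\E[G^2]$. It also allows the confidence threshold of signADAM++, which the original proof omits.
\item As a supplement, we treat a scaling of the momentum that appears in \cite{wang} but lies outside the proof given there (Theorem~\ref{thm:const}).
\end{enumerate}

\section{MOTIVATION}
A momentum step mixes many old signs. If progress is measured along the true iterates, each old sign must be compared with the current gradient. This is the source of the drift term in \cite{wang}.

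Momentum, however, mostly postpones movement. Consider the walk $z_{k+1}=z_k-\delta s_k$, which applies each sign vector $s_k$ in full as soon as it is computed. This walk stays within $O(\delta)$ of $\theta_k$, and its step involves only the fresh sign.

It remains to choose where to expand $f$. Expanding about $z_k$ would introduce $\nabla f(z_k)$, and we would again have to compare two gradients. We therefore expand both $f(z_k)$ and $f(z_{k+1})$ about $\theta_k$. The terms $f(\theta_k)$ and $g_k^T(z_k-\theta_k)$ cancel on subtraction, leaving
\[
f(z_{k+1})-f(z_k)=-\delta\,g_k^Ts_k+O(\delta^2).
\]
This is the descent relation of SIGN-SGD, with $\beta$ entering only through the constant in the remainder.

\section{signADAM++}
The momentum is scaled in three different ways in \cite{wang}. Algorithm~\ref{alg} includes them all through the divisors $c_k$, as listed in Table~\ref{tab}.

\begin{algorithm}[ht]
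\caption{signADAM++ with divisors $c_k$}\label{alg}
\begin{algorithmic}
\REQUIRE $\theta_0\in\R^d$, $\delta>0$, $\beta\in[0,1)$, threshold $\alpha\ge0$, divisors $c_1,\dots,c_K>0$.
\STATE $m_0\leftarrow0$;
\FOR{$k=0,\dots,K-1$}
\STATE $\tilde g_k\leftarrow$ mean of $K$ stochastic gradients at $\theta_k$;
\STATE $s_{k,i}\leftarrow0$ if $|\tilde g_{k,i}|<\alpha$, and $s_{k,i}\leftarrow\sign(\tilde g_{k,i})$ otherwise, for $i=1,\dots,d$;
\STATE $m_{k+1}\leftarrow\beta m_k+(1-\beta)s_k$;
\STATE $\theta_{k+1}\leftarrow\theta_k-\delta\,m_{k+1}/c_{k+1}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Scaling & $c_k$ & Where it appears in \cite{wang} & Covered by\\
\midrule
Plain average & $1$ & Algorithm 3 and Appendix A & Theorem \ref{thm:main} or \ref{thm:const}\\
Bias-corrected average & $1-\beta^k$ & Appendix C & Theorem \ref{thm:main}\\
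Discounted sum & $1-\beta$ & Algorithm 1 & Theorem \ref{thm:const}\\
\bottomrule
\end{tabular}
\caption{The three scalings. The last row is the generic framework of \cite{wang}, run with the confidence function of signADAM++.}\label{tab}
\end{table}

The proof in \cite{wang} takes $\alpha=0$, has no second-moment divisor, and needs each coordinate to move by at most $\delta$ per step. It thus concerns the first two rows, and Theorem~\ref{thm:main} replaces it completely. We include the third row because the statement in \cite{wang} refers to ``Algorithm 1''. The convention chosen at $|\tilde g_{k,i}|=\alpha$ does not affect any proof below.

\section{CONVERGENCE ANALYSIS}
Let $f:\R^d\to\R$ be differentiable with gradient $g$. We keep the assumptions of \cite{wang}.

\begin{assumption}[Global minimum]\label{a1}
Some $\theta^*\in\R^d$ satisfies $f(\theta)\ge f(\theta^*)$ for every $\theta$.
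\end{assumption}

\begin{assumption}[Smoothness]\label{a2}
There is a nonzero vector $\vec L$ with non-negative entries such that, for all $x,y\in\R^d$,
\[
\bigl|f(y)-f(x)-g(x)^T(y-x)\bigr|\le\frac12\sum_{i=1}^dL_i(y_i-x_i)^2 .
\]
\end{assumption}

\begin{assumption}[Variance bound]\label{a3}
Each stochastic gradient call at $x$ uses fresh independent randomness and returns an unbiased estimate of $g(x)$ whose $i$th coordinate has variance at most $\sigma_i^2$.
\end{assumption}

We need only two immediate consequences. The remainder in Assumption~\ref{a2} is at most $\frac\Lambda2\|y-x\|_\infty^2$. The mini-batch error $e_k=\tilde g_k-g_k$ satisfies $\E[e_{k,i}^2]\le\sigma_i^2/K$.

\begin{theorem}[Non-convex convergence rate]\label{thm:main}
Under Assumptions \ref{a1}--\ref{a3}, run Algorithm~\ref{alg} for $K\ge1$ steps with $\delta=1/\sqrt{\Lambda K}$ and $1-\beta^k\le c_k\le1$. With $N=K^2$,
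\begin{equation}\label{eq:main}
\E[G^2]\le\frac1{\sqrt N}\left[\sqrt\Lambda\left(\Delta+\frac12+\frac{4\beta}{(1-\beta)^2}\right)+2\|\vec\sigma\|_1+d\alpha\sqrt K\right]^2 .
\end{equation}
\end{theorem}

Since $(\E G)^2\le\E[G^2]$, taking $\alpha=0$ gives \eqref{eq:source} for every $K$ and every $\beta\in[0,1)$.

The proof uses two deterministic lemmas. Put
\[
b=\frac\beta{1-\beta},\qquad z_k=\theta_0-\delta\sum_{j=0}^{k-1}s_j .
\]

\begin{lemma}\label{lem:track}
If $1-\beta^j\le c_j\le1$ for all $j$, then $\|\theta_k-z_k\|_\infty\le2b\delta$ for $0\le k\le K$.
\end{lemma}

\begin{lemma}\label{lem:sign}
For $0\le k<K$, we have $\|g_k\|_1\le g_k^Ts_k+2\|e_k\|_1+d\alpha$.
\end{lemma}

The supplementary result covers constant divisors. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[Constant divisors]\label{thm:const}
The bound \eqref{eq:main} also holds when all $c_k$ equal one constant $c\in[1-\beta,1]$. In this case Assumption~\ref{a2} is needed only without the absolute value.
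\end{theorem}

\section{EXAMPLES}
The practical algorithms of \cite{wang} have two features that are absent from the proof given there. We show that \eqref{eq:source} can fail with either of them. Both examples use $f(\theta)=\theta^2/2$ on $\R$ with exact gradients, so $\Lambda=1$ and $\vec\sigma=0$.

\subsection{A Fixed Threshold}
Fix $\alpha>0$ and start at $\theta_0=\alpha/2$. The iterate never moves, so $G=\alpha/2$ for every $K$, while the right side of \eqref{eq:source} tends to zero. A term depending on $\alpha$, as in \eqref{eq:main}, is therefore necessary. In particular, \eqref{eq:source} cannot hold for an arbitrary confidence function.

\subsection{The Second-moment Divisor}
Under the convention $s_{k,i}^2=1$ of \cite{wang}, signADAM divides $m_k$ by $\sqrt{1-\beta_2^k}+\epsilon$. This divisor is replaced by $1$ in \cite[Section 4]{wang}. Suppose it is kept, and take $\beta=0$, $\beta_2=0.999$, $\epsilon=10^{-8}$, $K=2$ and $\theta_0=1$. Then $\theta_1<-21$ and $G>11$, while the right side of \eqref{eq:source} equals $1/2$.

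Our proof still gives the same rate, with a constant that depends on $\beta_2$. Indeed, this method is Algorithm~\ref{alg} with learning rate $\delta'=\delta/(1+\epsilon)$ and
\[
c_k=\frac{\sqrt{1-\beta_2^k}+\epsilon}{1+\epsilon}\in[1-\beta_2^k,1].
\]
Define $z_k$ using $\delta'$. Since $\|m_k\|_\infty\le1$ and $(1-c_k)/c_k\le\beta_2^k/(1-\beta_2)$, identity \eqref{eq:identity} below gives $\|\theta_k-z_k\|_\infty\le r\delta'$ with $r=b+\beta_2/(1-\beta_2)^2$. Appendix C then yields \eqref{eq:main} with the expression in round brackets replaced by $(1+\epsilon)\Delta+\frac12+r(r+1)$.

\section{CONCLUSIONS}
Descent along averaged signs converges at the rate of SIGN-SGD because it stays close to the walk formed by those signs. When the objective is expanded about the true iterate, this closeness is the only property of the momentum that the proof needs. The convergence theorem of \cite{wang} follows with a smaller constant and in mean square.

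\section*{APPENDIX A: Proof of Lemma 1}
\begin{proof}
The momentum update can be written $s_j=m_{j+1}+b(m_{j+1}-m_j)$. Summing over $j<k$ gives
\begin{equation}\label{eq:identity}
\frac{\theta_k-z_k}{\delta}=\sum_{j=0}^{k-1}s_j-\sum_{j=1}^k\frac{m_j}{c_j}=b\,m_k-\sum_{j=1}^k(1-c_j)\frac{m_j}{c_j}.
\end{equation}
By induction, $\|m_j\|_\infty\le1-\beta^j\le c_j$. As $0\le1-c_j\le\beta^j$, the right side has $\ell_\infty$ norm at most $b+\sum_{j\ge1}\beta^j=2b$.
\end{proof}

\section*{APPENDIX B: Proof of Lemma 2}
\begin{proof}
Each coordinate satisfies $|\tilde g_{k,i}|\le\tilde g_{k,i}s_{k,i}+\alpha$ and $|s_{k,i}|\le1$. Hence
\[
\|g_k\|_1\le\|\tilde g_k\|_1+\|e_k\|_1\le(g_k+e_k)^Ts_k+d\alpha+\|e_k\|_1\le g_k^Ts_k+2\|e_k\|_1+d\alpha.\qedhere
\]
\end{proof}

\section*{APPENDIX C: Proof of Theorem 1}
\begin{proof}
Put $r=2b$. By Lemma~\ref{lem:track}, the points $z_k$ and $z_{k+1}=z_k-\delta s_k$ lie within $\ell_\infty$ distance $r\delta$ and $(r+1)\delta$ of $\theta_k$, respectively. Assumption~\ref{a2} at $x=\theta_k$ gives
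\begin{align*}
f(z_{k+1})&\le f(\theta_k)+g_k^T(z_{k+1}-\theta_k)+\tfrac12\Lambda(r+1)^2\delta^2,\\
f(z_k)&\ge f(\theta_k)+g_k^T(z_k-\theta_k)-\tfrac12\Lambda r^2\delta^2 .
\end{align*}
Subtracting, we get
\[
\delta\,g_k^Ts_k\le f(z_k)-f(z_{k+1})+\Lambda\delta^2C,\qquad C=\tfrac12+r(r+1).
\]
Sum over $k<K$. Since $z_0=\theta_0$, $f(z_K)\ge f(\theta^*)$ and $K\Lambda\delta^2=1$,
\begin{equation}\label{eq:sum}
\delta\sum_{k=0}^{K-1}g_k^Ts_k\le\Delta+C .
\end{equation}
Divide by $K\delta=\sqrt{K/\Lambda}$ and apply Lemma~\ref{lem:sign}. On every sample path,
\[
G\le\sqrt{\frac\Lambda K}\,(\Delta+C)+\frac2K\sum_{k=0}^{K-1}\sum_{i=1}^d|e_{k,i}|+d\alpha .
\]
Each $e_{k,i}$ has $L^2$ norm at most $\sigma_i/\sqrt K$, so the triangle inequality in $L^2$ gives
\[
\sqrt{\E[G^2]}\le\frac{\sqrt\Lambda\,(\Delta+C)+2\|\vec\sigma\|_1}{\sqrt K}+d\alpha .
\]
Finally, $C\le\frac12+4b(b+1)=\frac12+4\beta/(1-\beta)^2$ and $K=\sqrt N$. Squaring proves \eqref{eq:main}.
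\end{proof}

\section*{APPENDIX D: Proof of Theorem 2}
\begin{proof}
Put $\eta=\delta/c$ and $\theta_{-1}=\theta_0$. For the analysis only, continue the updates of $m_k$ and $\theta_k$ with $s_k=0$ for all $k\ge K$. We have $\|m_k\|_\infty\le1$, and each of $s_0,\dots,s_{K-1}$ enters the sequence $(m_k)$ with total weight $(1-\beta)\sum_{t\ge0}\beta^t=1$. Therefore
\[
\sum_{k\ge0}\|m_k\|_\infty^2\le\sum_{k\ge0}\|m_k\|_\infty\le K .
\]
In particular, $\theta_k$ converges to some point $\theta_\infty$.

For $k\ge0$, the upper bound of Assumption~\ref{a2} at $x=\theta_k$ gives
\begin{align*}
f(\theta_{k+1})-f(\theta_k)&\le-\eta\,g_k^Tm_{k+1}+\tfrac12\Lambda\eta^2\|m_{k+1}\|_\infty^2,\\
f(\theta_{k-1})-f(\theta_k)&\le\eta\,g_k^Tm_k+\tfrac12\Lambda\eta^2\|m_k\|_\infty^2 .
\end{align*}
Add $\beta$ times the second line to the first. With $P_k=f(\theta_k)-\beta f(\theta_{k-1})$, the result is
\[
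(1-\beta)\eta\,g_k^Ts_k\le P_k-P_{k+1}+\tfrac12\Lambda\eta^2\bigl(\|m_{k+1}\|_\infty^2+\beta\|m_k\|_\infty^2\bigr).
\]
Here $P_0=(1-\beta)f(\theta_0)$ and $P_k\to(1-\beta)f(\theta_\infty)\ge(1-\beta)f(\theta^*)$. Sum over all $k\ge0$, multiply by $c/(1-\beta)$, and use $K\Lambda\eta^2=c^{-2}$:
\[
\delta\sum_{k=0}^{K-1}g_k^Ts_k\le c\Delta+\frac{1+\beta}{2c(1-\beta)}\le\Delta+\frac{1+\beta}{2(1-\beta)^2}=\Delta+\frac12+\frac{\beta(3-\beta)}{2(1-\beta)^2}.
\]
This is \eqref{eq:sum} with a constant $C\le\frac12+4\beta/(1-\beta)^2$, and the rest of Appendix C applies unchanged.
\end{proof}

\end{document}
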